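# Initialization-dependent Generalization Bounds without Continuity: Threshold Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on the distance from initialization require a Lipschitz activation function. For networks with binary activations, the available uniform bounds grow with the input dimension or the number of parameters. In this paper, we show that the randomness of the initialization can take the place of continuity, and we develop bounds for deterministic threshold networks that are independent of both width and dimension. For shallow networks within path-norm distance $\kappa\le\sqrt n$ of a Gaussian initialization, the worst-case Rademacher complexity on $n$ examples is $(\kappa^2/n)^{1/3}+n^{-1/2}$ up to a constant factor. For deep networks, we prove a bound whose exponent in $n$ does not depend on the depth. In it, the spread of the hidden features on the training set replaces the Lipschitz constant. Finally, we determine what the distance from initialization guarantees when the hidden features are not inspected. With $L\ge2$ hidden layers, distance $R$ and input spread $\lambda$, the required sample size is a tower of exactly $L-1$ exponentials with $\Theta(R^2/\lambda)$ on top.

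## 1 Introduction

Overparameterized neural networks generalize although parameter counting gives no reason for it. One explanation is that training explores only a small neighborhood of the initialization [17, 18]. This has led to generalization bounds in terms of the distance from initialization [2, 8, 9, 16]. Recently, Lei and Xie [12] measured this distance by a path-norm and obtained non-vacuous bounds for shallow networks with general Lipschitz activations. They asked about extensions to deep networks.

All these bounds grow with the Lipschitz constant of the activation. They therefore say nothing about threshold units, which are both the oldest model of a neuron and the activations of binarized networks. The obstacle is not merely technical. A threshold unit is unchanged when its weights are scaled down, so no bound on the norm of the weights restricts it. Indeed, the VC dimension of a threshold network can exceed its number of parameters [15].

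The distance from a random initialization is different from a norm in this respect, because shrinking the weights now has a cost. This suggests the following questions.

*Can the distance from initialization control generalization when the activation is discontinuous? What is the optimal rate for shallow networks? Does a size-independent bound survive at larger depth, where each layer can amplify arbitrarily small differences?*

We answer these questions as follows.

1. For shallow networks with any activation of bounded variation, we bound the Rademacher complexity by $O((\kappa^2/n)^{1/3}+n^{-1/2})$, where $\kappa$ is the path-norm of the distance from initialization. The inputs are arbitrary and there are no logarithmic factors. We give a matching lower bound, and show that no such bound holds for a deterministic initialization.
2. For threshold networks of any depth, we prove a generalization bound independent of width and dimension. It assumes nothing about the data distribution and no margin at the hidden units. It depends only on the distance from initialization and on the spread of the training features in each layer.
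3. We remove the dependence on the hidden features at the price of a tower of $L-1$ exponentials, and we show that a tower of this height is necessary.
4. We introduce a technique which shows that, uniformly around the initialization, a discontinuous layer acts like a smooth map when it is observed through a few anchor examples.

Section 2 discusses related work and Section 3 gives the setup. Section 4 states the main results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

**Norm-based approach.** Size-independent bounds in terms of weight norms appear in [11, 24]. Initialization-dependent bounds were developed for deep networks in [2, 8] and for shallow networks in [9, 12, 16, 18]. Deep networks in the kernel regime are studied in [1, 23]. All these works use Lipschitz activations. Closest to ours is [12], from which we take the path-norm of the distance from initialization.

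**Counting approach.** A threshold network with $p$ parameters has VC dimension $O(p\log p)$ [4], and this order can be attained [15]. A recent study of low-bit training also bounds capacity by counting weights [25]. For one hidden layer, a convex-hull argument removes the width but leaves the rate $\sqrt{d/n}$ in dimension $d$ [3].

**PAC-Bayesian approach.** Bounds for networks with sign activations were derived in [6, 13]. They concern a stochastic network, or its average over Gaussian perturbations of the weights, which is a smooth predictor. We add no noise after training, and our bounds hold for the binary network itself.

## 3 Problem Setup

Let $S=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn independently from a distribution on $\mathbb R^d\times\mathcal Y$. We assume that the loss $\ell_y:\mathbb R\to[0,1]$ is $G$-Lipschitz with $G\ge1$. The population and empirical risks of a model $f$ are
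$$F(f)=\mathbb E[\ell_y(f(x))],\qquad F_S(f)=\frac1n\sum_{i=1}^n\ell_{y_i}(f(x_i)).$$

A network with $L$ hidden layers of width $m$ and activation $\gamma$ is defined by
$$h_0(x)=x,\qquad h_l(x)=\frac{1}{\sqrt m}\gamma\big(W_lh_{l-1}(x)\big),\qquad \Psi_{W,v}(x)=\langle v,h_L(x)\rangle,$$
where $W=(W_1,\dots,W_L)$ and $\|v\|\le1$. It is a *threshold network* if $\gamma=\operatorname{sgn}$, where $\operatorname{sgn}(0)=1$. Unless stated otherwise, the initial matrices $W_l^{(0)}$ have independent $N(0,1)$ entries and are independent of $S$.

**Definition 1 (Distance from initialization).** Let
$$R(W)=\max\Big\{1,\ \max_{l\le L}\frac{\|W_l-W_l^{(0)}\|_F}{\sqrt m}\Big\}.$$
For $L=1$, let $w_j$ be the rows of $W_1$. The path-norm of [12] is, in our normalization,
$$\kappa(W,v)=\frac1{\sqrt m}\sum_{j=1}^m|v_j|\,\|w_j-w_j^{(0)}\|.$$

**Remark 1 (Scale).** Threshold networks are invariant under rescaling each $W_l$. Our setting thus covers every initialization variance, with distances measured in units of the initial standard deviation. For unit inputs, a constant value of $R(W)$ allows every preactivation to move by an amount comparable to its initial size. A constant fraction of all activations may then change.

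**Definition 2 (Rademacher complexity).** With independent uniform signs $\sigma_i$,
$$\mathfrak R_S(\mathcal G)=\frac1n\mathbb E_\sigma\sup_{f\in\mathcal G}\sum_{i=1}^n\sigma_if(x_i).$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letters $c,C$ denote positive universal constants that may change from line to line, and $A\lesssim B$ means $A\le CB$. We set $\exp^{(0)}(t)=t$ and $\exp^{(l)}(t)=\exp(\exp^{(l-1)}(t))$.

## 4 Main Results

### 4.1 Complexity Bounds for Shallow Networks

Let $L=1$ and $\mathcal G_\kappa=\{\Psi_{W,v}:\|v\|\le1,\ \kappa(W,v)\le\kappa\}$. Let $V_\gamma$ be the sum of $\sup|\gamma|$ and the total variation of $\gamma$. It is finite for the sign function and for every quantizer with finitely many steps.

**Theorem 1 (Complexity Bounds).** *For all $m,d,\kappa$ and all $x_1,\dots,x_n\in\mathbb R^d$,*
$$\mathbb E_{W^{(0)}}\mathfrak R_S(\mathcal G_\kappa)\lesssim V_\gamma\Big(\Big(\frac{\kappa^2}{n}\Big)^{1/3}+\frac1{\sqrt n}\Big).$$

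By symmetrization and contraction of the loss [3], the same bound multiplied by $2G$ holds for $\mathbb E\sup_{f\in\mathcal G_\kappa}[F(f)-F_S(f)]$. The next theorem shows that neither the exponent $1/3$ nor the randomness of the initialization can be avoided.

**Theorem 2 (Lower Bounds).** *Let $\gamma=\operatorname{sgn}$.*

*(a) If $x_1,\dots,x_n$ are orthonormal, then for every $m$ and $\kappa$,*
$$\mathbb E_{W^{(0)}}\mathfrak R_S(\mathcal G_\kappa)\gtrsim\min\Big\{1,\Big(\frac{\kappa^2}{n}\Big)^{1/3}\Big\}+\frac1{\sqrt n}.$$

*(b) If $W^{(0)}$ is any fixed matrix and $d\ge m+n$, then there are orthonormal inputs with $\mathfrak R_S(\mathcal G_\kappa)=1$ for every $\kappa>0$.*

### 4.2 Generalization Bounds for Deep Networks

From now on $\gamma=\operatorname{sgn}$. Rescaling an input does not change the output, so we assume $\|x\|=1$. Then every $h_l(x)$ is a unit vector. Put $k=\lceil n^{1/5}\rceil$.

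**Definition 3 (Spread).** The spread of unit vectors $u_1,\dots,u_n$ is the largest $\lambda\in[0,1]$ such that, for every subspace $U$ of dimension at most $k$,
$$\#\{i:\operatorname{dist}(u_i,U)^2<\lambda\}\le n/\sqrt k.$$
We denote by $\lambda_l$ the spread of the training features $h_l(x_1),\dots,h_l(x_n)$.

**Remark 2 (Verifying the spread).** Suppose the Gram matrix of the $u_i$ dominates a positive semidefinite matrix $B$ with $B_{ii}\ge\lambda$ and $\|B\|\le\lambda n/(2k^{3/2})$. Then the spread is at least $\lambda/2$. Indeed, some linear contraction $T$ maps the $u_i$ to vectors with Gram matrix $B$. The squared lengths of their projections onto $TU$ sum to at most $k\|B\|$, so at most $n/\sqrt k$ of them exceed $\lambda/2$.

In particular, for $n\ge6$ the spread is at least half the smallest eigenvalue of the Gram matrix. One may also take for $B$ the Gram matrix with its leading principal components removed, which does not require the dimension to exceed $n$.

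**Theorem 3 (Data-dependent Bounds).** *For all $m,d,L$ and every data distribution, with probability at least $1-Ce^{-cn^{1/5}}$ over $W^{(0)}$ and $S$, every threshold network satisfies*
$$\big|F(\Psi_{W,v})-F_S(\Psi_{W,v})\big|\le\frac{G}{n^{1/50}}\prod_{l=0}^{L-1}\frac{C\,R(W)}{\lambda_l^{3/2}}.$$

The right-hand side is determined by the weights and the training inputs. The exponent $1/50$ is not optimized; its significance is that it is the same at every depth. The next bound does not involve the hidden features.

**Theorem 4 (Bounds from the Distance Alone).** *Let $L\ge2$. For all $m,d$ and every data distribution, with probability at least $1-Ce^{-cn^{1/5}}$, every threshold network satisfies*
$$\big|F(\Psi_{W,v})-F_S(\Psi_{W,v})\big|\le\frac{G}{n^{1/50}}\exp^{(L-1)}\Big(\frac{C\,R(W)^2}{\lambda_0}\Big).$$

**Theorem 5 (Tower Lower Bound).** *Let $L\ge2$, $R\ge20$, $\lambda\in(0,1/2]$, and*
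$$300\le N\le\exp^{(L-1)}\Big(\frac{R^2}{32\lambda}\Big).$$
*Let $x_i=\sqrt{1-\lambda}\,e_0+\sqrt\lambda\,e_i$ for $i\le N$, where $e_0,\dots,e_N$ are orthonormal. With probability at least $1-2LNe^{-m/N}$ over $W^{(0)}$, for every $y\in\{\pm1\}^N$ there is a threshold network with $R(W)\le R$ and $y_i\Psi_{W,v}(x_i)\ge1/2$ for all $i$.*

**Remark 3 (Tightness).** Take $N=100n^2$ with $n\ge6$, and take $m$ large. Consider the uniform distribution on these $N$ points, the constant label $1$, and the loss $\min\{1,(1-2yf)_+\}$. With probability at least $0.99$ the training inputs are distinct, and then $\lambda_0\ge\lambda/2$ by Remark 2. Theorem 5 gives a network with empirical risk $0$ and population risk at least $0.99$. Together with Theorem 4, this shows that the worst-case sample size needed to make the gap smaller than $1/2$ is
$$\exp^{(L-1)}\big(\Theta(R^2/\lambda_0)\big).$$
Moreover, for small $\lambda$, two hidden layers with $R=20$ shatter on the order of $m/\log m$ points. Hence the absence of any condition on the inputs in Theorem 1 is special to shallow networks.

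**Remark 4 (Idea and Novelty).** We first show that a ball of radius $r$ around a Gaussian vector realizes, in expectation, at most $\exp(\frac32(kr)^{2/3})$ sign patterns on $k$ examples, in any dimension. The exponent $2/3$ is familiar from counts of flipped neurons in the kernel regime [1], but here we count patterns and allow arbitrarily correlated inputs. Dudley's extraction argument [10] and chaining then give Theorem 1.

For deep networks we feed in $k$ examples one at a time. The part of a new feature orthogonal to the earlier features meets fresh Gaussian randomness, which smooths the next threshold. Gaussian conditioning of this kind is usually applied to a fixed algorithm [5, 7], whereas our weights may depend on $W^{(0)}$ in any way. It still applies because, by the count above, the weights can select only $o(mk)$ bits of the $mk$ activations in a layer.

Consequently, on most examples the network agrees with a small smooth network built on a few anchors. The use of anchors is related to sample compression [14] and to conditioning on a random number of coordinates [21].

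### 4.3 Comparison with Existing Generalization Bounds

Table 1 lists the bounds as they apply to deterministic threshold networks. The first two are vacuous when $d\ge n$. To our knowledge, ours are the first for these networks that are independent of both $m$ and $d$.

| Reference | Hidden layers | Bound | Free of $m$ | Free of $d$ |
|---|---|---|---|---|
| [4] | any | $\sqrt{(dm+(L-1)m^2)/n}$, up to logarithms | no | no |
| [3] | 1 | $\sqrt{d/n}$ | yes | no |
| [2, 9, 12, 16] | – | not applicable (Lipschitz activations only) | – | – |
| Theorem 1 | 1 | $(\kappa^2/n)^{1/3}+n^{-1/2}$ | yes | yes |
| Theorem 3 | any | $n^{-1/50}\prod_l CR\lambda_l^{-3/2}$ | yes | yes |
| Theorem 4 | $\ge2$ | $n^{-1/50}\exp^{(L-1)}(CR^2/\lambda_0)$ | yes | yes |

*Table 1: Generalization bounds for threshold networks, omitting $G$.*

## 5 Proofs

### 5.1 Necessary Lemmas

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use four standard facts. The first is Pajor's lemma [19], and the others can be found in [22].

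- **(F1)** A set $\mathcal P\subseteq\{\pm1\}^k$ shatters at least $|\mathcal P|$ subsets of $\{1,\dots,k\}$, counting the empty set.
- **(F2)** For finite $\mathcal P\subset\mathbb R^n$, $\ \mathbb E\max_{p\in\mathcal P}|\langle\sigma,p\rangle|\lesssim\max_{p\in\mathcal P}\|p\|\sqrt{\log(2|\mathcal P|)}$.
- **(F3)** (Sudakov) A bounded set $\mathcal T$ can be covered by $\exp(Cw^2/\epsilon^2)$ Euclidean balls of radius $\epsilon$, where $w=\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle$ and $g$ is standard Gaussian.
- **(F4)** An $m\times p$ standard Gaussian matrix with $p\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.

In this subsection $k$ is an arbitrary nonnegative integer.

**Lemma 6 (Counting).** *Let $a_1,\dots,a_k$ be affine functions on $\mathbb R^p$ and let $g\sim N(0,I_p)$. Let $\Pi(r)$ be the number of vectors $(\operatorname{sgn}a_i(w))_{i\le k}$ with $\|w-g\|\le r$. Then, for all $\theta,r>0$,*
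$$\mathbb E\sup_{r'\ge0}e^{-\theta r'^2}\Pi(r')\le e^{k/\sqrt{2\theta}},\qquad \mathbb E\,\Pi(r)\le\exp\big(\tfrac32(kr)^{2/3}\big).$$

*Proof.* Suppose the ball of radius $r$ shatters an index set $I$. We claim that the gradients of $(a_i)_{i\in I}$ are linearly independent. Otherwise, some nontrivial combination $\sum_{i\in I}c_ia_i$ equals a constant $b$. The pattern $(\operatorname{sgn}c_i)_i$ gives $b\ge0$, and the opposite pattern gives $b\le0$. At least one of these inequalities is strict, a contradiction.

Next, the image of the ball under $(a_i)_{i\in I}$ is compact and convex and meets every closed orthant. No hyperplane can strictly separate it from $0$, so it contains $0$. Thus the flat $A_I=\{w:a_i(w)=0\text{ for }i\in I\}$ has codimension $|I|$ and satisfies $\operatorname{dist}(g,A_I)\le r$. By (F1),
$$\sup_re^{-\theta r^2}\Pi(r)\le\sum_Ie^{-\theta\operatorname{dist}(g,A_I)^2},$$
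where the sum is over the sets $I$ with independent gradients.

Each squared distance is a noncentral chi-square variable with $|I|$ degrees of freedom. Hence the corresponding term has mean at most $(1+2\theta)^{-|I|/2}$. These means sum to at most $(1+(2\theta)^{-1/2})^k$, which proves the first bound. The choice $\theta=\frac12(k/r^2)^{2/3}$ gives the second. ∎

A threshold layer on $k$ fixed inputs is described by $mk$ linear functions of its weight matrix. We apply Lemma 6 with radius $R\sqrt m$ to each layer in turn, conditionally on the earlier initial matrices. For fixed $x_1,\dots,x_k$ and $R\ge1$, this gives
$$\mathbb E\,\#\big\{(h_l(x_1),\dots,h_l(x_k)):R(W)\le R\big\}\le\exp\big(\tfrac32\,lm(kR)^{2/3}\big).\tag{1}$$
The set counted here depends only on $W_1^{(0)},\dots,W_l^{(0)}$.

**Lemma 7 (Packing).** *Consider $n$ affine functions. Let $N(r,\epsilon)$ be the largest number of their sign patterns that are realized within distance $r$ of $g$ and pairwise differ in more than $\epsilon n$ coordinates. For $\epsilon\in(0,1]$, there is a random variable $T_\epsilon\ge1$ with $\mathbb ET_\epsilon\lesssim1/\epsilon$ such that*
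$$\log N(r,\epsilon)\le16r^2/\epsilon^2+2\log T_\epsilon\qquad\text{for all }r\ge0.$$

*Proof.* Restrict $N=N(r,\epsilon)$ such patterns to $k$ independent uniform coordinates. The expected number of ordered pairs with equal restrictions is at most $N+N^2e^{-\epsilon k}$. By the Cauchy–Schwarz and Jensen inequalities, the expected number of distinct restrictions is at least $\frac12\min\{N,e^{\epsilon k}\}$. Lemma 6 with $\theta=8/\epsilon^2$ therefore gives
$$\mathbb E\sup_re^{-8r^2/\epsilon^2}\min\{N(r,\epsilon),e^{\epsilon k}\}\le2e^{\epsilon k/4}.$$
The term $k=\lceil\epsilon^{-1}\log N\rceil$ shows that $\sqrt N\le2\sum_{k\ge0}e^{-\epsilon k/2}\min\{N,e^{\epsilon k}\}$. Hence $T_\epsilon=\sup_re^{-8r^2/\epsilon^2}\sqrt{N(r,\epsilon)}$ has mean at most $4\sum_{k\ge0}e^{-\epsilon k/4}\lesssim1/\epsilon$. ∎

### 5.2 Proofs for Shallow Networks

*Proof of Theorem 1.* A function of bounded variation is a difference of bounded monotone functions. By the layer-cake formula, it is a constant plus a signed mixture of the functions $\operatorname{sgn}(t-\tau)$ and $\operatorname{sgn}(\tau-t)$, with total mass $O(V_\gamma)$. The constant contributes $O(V_\gamma/\sqrt n)$. Rademacher complexity is subadditive, so it suffices to treat the case where $\gamma$ is one of these sign functions.

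Consider one neuron with initial weight $g$, and let
$$\phi(r)=\sup_{\|w-g\|\le r}\Big|\frac1n\sum_{i=1}^n\sigma_i\gamma(\langle w,x_i\rangle)\Big|.$$
Fix $\epsilon=2^{-J}$ with $J\ge0$. We chain the sign patterns through maximal packings at the normalized Hamming distances $\epsilon_s=2^{-s}$, $0\le s\le J$. At level $s$ there are at most $N(r,\epsilon_s)^2$ links, each of squared norm at most $12n\epsilon_s$. The last remainder contributes at most $2\epsilon$. By (F2) and Lemma 7,
$$\mathbb E_\sigma\phi(r)\le2\epsilon+C\sum_{s=0}^J\sqrt{\frac{\epsilon_s(1+\log N(r,\epsilon_s))}{n}}\le2\epsilon+\frac{Cr}{\sqrt{\epsilon n}}+\frac{Z}{\sqrt n},$$
where $Z=C\sum_{s\ge0}\sqrt{\epsilon_s(1+\log T_{\epsilon_s})}$. The inequalities of Minkowski and Jensen give $\mathbb EZ^2\lesssim1$.

To make this uniform in $r$, define
$$Z'=\sup_{a=1,2,\dots}\Big(\sqrt n\big(\phi(a\sqrt\epsilon)-\mathbb E_\sigma\phi(a\sqrt\epsilon)\big)-a\Big)_+.$$
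McDiarmid's inequality gives $\Pr(Z'>t)\le\sum_{a\ge1}e^{-(a+t)^2/2}$, so $\mathbb EZ'^2\lesssim1$. Rounding $r$ up to a positive multiple of $\sqrt\epsilon$, we obtain
$$\phi(r)\le2\epsilon+\frac{Cr}{\sqrt{\epsilon n}}+\frac Y{\sqrt n}\quad\text{for all }r\ge0,\qquad\text{where }\mathbb EY^2\lesssim1.$$

We apply this to neuron $j$ with $r=\|w_j-w_j^{(0)}\|$, multiply by $|v_j|/\sqrt m$, and sum over $j$. Since $\|v\|\le1$,
$$\mathbb E\,\mathfrak R_S(\mathcal G_\kappa)\le2\epsilon+\frac{C\kappa}{\sqrt{\epsilon n}}+\frac1{\sqrt n}\,\mathbb E\Big(\frac1m\sum_jY_j^2\Big)^{1/2}.$$
For $\kappa^2\le n$, choose $\epsilon$ within a factor of two of $\max\{(\kappa^2/n)^{1/3},1/n\}$. For $\kappa^2>n$ the claim is trivial. ∎

*Proof of Theorem 2.* (a) Taking $W=W^{(0)}$ and optimizing over $v$ gives the lower bound $c/\sqrt n$ by Khintchine's inequality. Put $\theta=\min\{1,(\kappa^2/n)^{1/3}\}$. We may assume $n\theta\ge1$, since otherwise $\theta\le n^{-1/2}$.

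Let $v=m^{-1/2}(1,\dots,1)$. For neuron $j$, the number of indices $i$ with $-\theta<\sigma_i\langle w_j^{(0)},x_i\rangle<0$ is binomial with success probability at least $\theta/5$. Select as many of them as possible, up to $\lfloor n\theta\rfloor$, and add $\theta\sigma_ix_i$ to the weight for each selected $i$. The displacement is at most $\sqrt{n\theta^3}\le\kappa$. The expected number of selected indices is at least $cn\theta$, and each of them raises $\sum_i\sigma_i\operatorname{sgn}\langle w_j,x_i\rangle$ by $2$. This sum has mean zero at initialization, so we obtain the lower bound $c\theta$.

(b) Choose orthonormal inputs in the kernel of $W^{(0)}$ and add $\kappa n^{-1/2}\sum_i\sigma_ix_i$ to every row. With the same $v$, we get $\Psi_{W,v}(x_i)=\sigma_i$ for all $i$. ∎

### 5.3 Smoothing of a Threshold Layer

Let $\Phi(t)=\mathbb E\operatorname{sgn}(t+g)$ for $g\sim N(0,1)$. This function is $1$-Lipschitz and bounded by $1$, and we apply it to vectors coordinatewise. Let $\mathcal V$ be a $(1/k)$-net of the unit ball of $\mathbb R^m$, contained in that ball, with $0\in\mathcal V$ and $|\mathcal V|\le(3k)^m$.

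Fix unit vectors $u_1,\dots,u_k$. Let $P_t$ be the projection onto $\operatorname{span}(u_1,\dots,u_{t-1})$, and let $s_t=\|u_t-P_tu_t\|$. For a matrix $W$ with $m$ rows, define
$$z_t=\frac{\operatorname{sgn}(Wu_t)}{\sqrt m},\qquad \bar z_t=\frac{\Phi(WP_tu_t/s_t)}{\sqrt m}\quad(\text{when }s_t>0).$$
For $v\in\mathcal V$, let $Q_t$ be the projection onto $\operatorname{span}(v,z_1,\dots,z_{t-1})$.

**Lemma 8 (Smoothing).** *Let $k\ge2$, $m\ge k^{6/5}$, $R,L\ge1$, $\eta\in(0,1]$ and $b=2LRk^{2/3}$. Put $T=\{t:s_t\ge\eta\}$ and $\alpha=1-|T|/k$. With probability at least $1-2e^{-bm}$ over a standard Gaussian matrix $W^{(0)}$, all $W$ with $\|W-W^{(0)}\|_F\le R\sqrt m$ and all $v\in\mathcal V$ satisfy*
$$\frac1k\sum_{t\in T}\|Q_t(z_t-\bar z_t)\|^2\lesssim\alpha+\frac{LR^2}{\eta^2k^{1/5}}.$$

*Proof.* Write $\Delta=W-W^{(0)}$. The set of matrices $(\Delta u_1,\dots,\Delta u_k)$ has Gaussian width at most $Rm\sqrt k$. By (F3), there is a deterministic set $\mathcal D$ with $\log|\mathcal D|\lesssim R^2mk^{3/4}$ such that every $\Delta$ has an approximation $D=(D_1,\dots,D_k)\in\mathcal D$ with
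$$\sum_t\|\Delta u_t-D_t\|^2\le mk^{1/4}.\tag{2}$$

For fixed $D\in\mathcal D$, put $\tilde z_t=\operatorname{sgn}(W^{(0)}u_t+D_t)/\sqrt m$. Let $\mathcal F_t$ be generated by $W^{(0)}u_1,\dots,W^{(0)}u_t$. Given $\mathcal F_{t-1}$, the vector $W^{(0)}u_t$ has law $N(W^{(0)}P_tu_t,\,s_t^2I_m)$. For $t\in T$, we can therefore write
$$\mu_t:=\mathbb E[\tilde z_t\mid\mathcal F_{t-1}]=\frac1{\sqrt m}\Phi\Big(\frac{W^{(0)}P_tu_t+D_t}{s_t}\Big),\qquad \zeta_t:=\tilde z_t-\mu_t.$$
We bound the three terms of $z_t-\bar z_t=(z_t-\tilde z_t)+\zeta_t+(\mu_t-\bar z_t)$ separately.

*First term.* Let $X_D$ count the pairs $(j,t)$ with $t\in T$ and $|(W^{(0)}u_t+D_t)_j|\le k^{-1/4}$. Given $\mathcal F_{t-1}$, these events are independent over $j$, and each has probability at most $k^{-1/4}/\eta$. Hence $\mathbb Ee^{X_D}\le\exp(2mk^{3/4}/\eta)$. With probability at least $1-e^{-bm}$, it follows that
$$X_D\le2mk^{3/4}/\eta+\log|\mathcal D|+bm\qquad\text{for all }D\in\mathcal D.$$
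By (2), at most $mk^{3/4}$ entries of $(\Delta u_t-D_t)_t$ exceed $k^{-1/4}$ in absolute value. Thus $(z_t)_{t\in T}$ and $(\tilde z_t)_{t\in T}$ differ in at most $J=CLR^2mk^{3/4}/\eta$ entries, and
$$\sum_{t\in T}\|z_t-\tilde z_t\|^2\le4J/m.\tag{3}$$

*Second term.* Call $(D,E,v)$ a *code* if $D\in\mathcal D$, $v\in\mathcal V$, and $E$ is a set of pairs $(j,t)$ of which at most $J$ have $t\in T$. A set of size $mk$ has at most $k^J(1+1/k)^{mk}\le k^Je^m$ subsets of size at most $J$. The logarithm of the number of codes is therefore $O(\alpha mk+J\log k)$.

For a fixed code, flip the entries of $(\tilde z_t)_t$ listed in $E$, and define $Q_t$ from the flipped vectors and $v$. This projection is $\mathcal F_{t-1}$-measurable and has rank at most $k$. Given $\mathcal F_{t-1}$, the entries of $\zeta_t$ are independent and centered, with range $2/\sqrt m$. For an auxiliary standard Gaussian vector $g$, Hoeffding's lemma gives
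$$\mathbb E\big[e^{m\|Q_t\zeta_t\|^2/4}\mid\mathcal F_{t-1}\big]=\mathbb E_g\,\mathbb E\big[e^{\sqrt{m/2}\langle Q_tg,\zeta_t\rangle}\mid\mathcal F_{t-1}\big]\le\mathbb E_ge^{\|Q_tg\|^2/4}\le2^{k/2}.$$
We iterate over $t\in T$ and take a union bound over codes. With probability at least $1-e^{-bm}$, every code satisfies
$$\sum_{t\in T}\|Q_t\zeta_t\|^2\lesssim\frac{k^2}m+\alpha k+\frac{J\log k}m+b.\tag{4}$$
On the event used for the first term, the actual vectors $z_1,\dots,z_k$ of every $W$ arise from a code. Hence (4) holds for the actual projections $Q_t$.

*Third term.* The vectors $u_t-P_tu_t$ are orthogonal and have norm at most $1$, so $\sum_t\|\Delta(u_t-P_tu_t)\|^2\le R^2m$. Together with (2), this gives
$$\sum_{t\in T}\|\mu_t-\bar z_t\|^2\le\frac1{\eta^2m}\sum_t\|D_t-\Delta P_tu_t\|^2\le\frac{2(k^{1/4}+R^2)}{\eta^2}.\tag{5}$$

The lemma follows from (3)–(5), since $k/m\le k^{-1/5}$ and $k^{-1/4}\log k\lesssim k^{-1/5}$. ∎

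### 5.4 Proofs of Theorems 3 and 4

Recall that $k=\lceil n^{1/5}\rceil$. Fix $R\ge1$ and $\eta_0,\dots,\eta_{L-1}\in(0,1]$. We treat two cases together.

- **Case A.** A network is *admissible* if $R(W)\le R$ and $\lambda_l\ge4\eta_l^2$ for all $l<L$. We put $p=1$.
- **Case B.** We take $\eta_l^2=\exp(-40R^2/\eta_{l-1}^2)$ for $l\ge1$. A network is *admissible* if $R(W)\le R$ and $\lambda_0\ge4\eta_0^2$. We put $p=3$.

We will show that, with probability at least $1-CLke^{-k/2}$, every admissible network satisfies
$$|F(\Psi_{W,v})-F_S(\Psi_{W,v})|\le\frac G{n^{1/50}}\prod_{l=0}^{L-1}\frac{CR^p}{\eta_l^3}.\tag{6}$$
We may assume $2^L\le n$ and $R\prod_l\eta_l^{-1}\le n$, because otherwise the right-hand side exceeds $1$.

**Step 1: symmetrization.** Let $S'$ be an independent copy of $S$. Admissibility does not depend on $S'$. By the usual ghost-sample argument, it suffices to prove (6) with $F_{S'}$ in place of $F$, at the cost of a factor of $2$ in the bound and in the failure probability.

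We fix the $2n$ examples, arranged in $n$ pairs, and denote their inputs by $x_1,\dots,x_{2n}$. Independent fair coins decide which member of each pair belongs to $S$. For any function with values in $[0,1]$ that does not depend on the coins, the averages over $S$ and $S'$ differ by more than $\nu$ with probability at most $2e^{-n\nu^2/2}$.

Rounding $v$ to $\mathcal V$ changes every loss by at most $G/k$, so we assume $v\in\mathcal V$.

**Step 2: narrow networks.** Suppose $m<k^{6/5}$, so that $m\lesssim n^{6/25}$. By (1) and Markov's inequality, with probability at least $1-e^{-k}$ the networks realize at most $\exp(CLRmn^{2/3})$ output vectors on the $2n$ inputs. Except with probability $e^{-k}$, a union bound then gives deviations of at most
$$C\sqrt{LRmn^{-1/3}}\lesssim\sqrt{LR}\;n^{-1/50}.$$
This proves (6) in this case. From now on $m\ge k^{6/5}$.

**Step 3: good tuples.** Call $(i_1,\dots,i_k)\in\{1,\dots,2n\}^k$ *good* if both of the following hold.

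1. For every $l\le L$, the conclusion of Lemma 8 holds for $W_l^{(0)}$, with $\eta=\eta_{l-1}$, for every feature tuple $(h_{l-1}(x_{i_t}))_{t\le k}$ attainable with $R(W)\le R$.
2. The matrices $W_l^{(0)}$ for $l\ge2$, and the restriction of $W_1^{(0)}$ to $\operatorname{span}(x_{i_1},\dots,x_{i_k})$, have norm at most $3\sqrt m$.

The set of attainable feature tuples in layer $l-1$ is independent of $W_l^{(0)}$. By (1), Lemma 8 and (F4), a given tuple fails to be good with probability at most
$$2L\exp\big(\tfrac32Lm(kR)^{2/3}-2LRmk^{2/3}\big)+Le^{-m/2}\le3Le^{-k/2}.$$
Except with probability $3Lke^{-k/2}$, the fraction of tuples that are not good is therefore at most $1/k$. We assume this from now on.

**Step 4: anchors.** Fix an admissible network. Draw $i_1,\dots,i_k$ uniformly from $\{1,\dots,2n\}$ and $t$ uniformly from $\{1,\dots,k\}$, all independently. We write $\mathbb E_*$ and $\Pr_*$ for this randomness. We call $x_{i_1},\dots,x_{i_{t-1}}$ the *anchors* and put $x_*=x_{i_t}$. Given the anchors, $x_*$ is uniform on the $2n$ inputs.

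Let $U_l$ be the span of the layer-$l$ features of the anchors, with $v$ added to the span when $l=L$. Let $O_l$ be a matrix with $k$ columns whose nonzero columns are the Gram–Schmidt basis of $U_l$. Define
$$a_l(x)=O_l^\top h_l(x)\in\mathbb R^k,\qquad\text{so that}\qquad\operatorname{dist}(h_l(x),U_l)^2=1-\|a_l(x)\|^2.$$
For $a\in\mathbb R^k$, define
$$\psi_l(a)=\frac{a}{\sqrt{\max\{\eta_l^2,\,1-\|a\|^2\}}},\qquad M_l(a)=\frac1{\sqrt m}O_l^\top\Phi\big(W_lO_{l-1}\psi_{l-1}(a)\big).$$
The map $\psi_l$ is continuous. Its Jacobian is either $I/\eta_l$ or $I/s+aa^\top/s^3$, where $s^2=1-\|a\|^2\ge\eta_l^2$. Hence $\psi_l$ is $\eta_l^{-3}$-Lipschitz.

Call the anchors *regular* if $\|W_lO_{l-1}\|\le4R\sqrt m$ for all $l$. By Step 3, they are regular with probability at least $1-1/k$. For regular anchors, $M_l$ is $4R\eta_{l-1}^{-3}$-Lipschitz.

Put $\omega=Lk^{-1/5}$ and
$$\alpha_l=\Pr\nolimits_*\big(1-\|a_l(x_*)\|^2<\eta_l^2\big),\qquad\delta_l=\mathbb E_*\|a_l(x_*)-M_l(a_{l-1}(x_*))\|^2.$$
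The norm in the definition of $\delta_l$ is always at most $2$. When $1-\|a_{l-1}(x_*)\|^2\ge\eta_{l-1}^2$, it equals $\|Q_t(z_t-\bar z_t)\|$ in the notation of Lemma 8, where we use $0\in\mathcal V$ in place of $v$ for $l<L$. Averaging Lemma 8 over tuples gives
$$\delta_{l+1}\lesssim\alpha_l+R^2\eta_l^{-2}\omega.\tag{7}$$

**Step 5: a finite family of smooth networks.** Let $\Gamma$ be an $n^{-5}$-net of the ball of radius $8n^3$ in $\mathbb R^k$, with $\log|\Gamma|\lesssim k\log n$. A *sketch* consists of a sequence of fewer than $k$ anchors, vectors $\hat c_{lj},\hat w_{lj}\in\Gamma$ for $l\le L$ and $j\le k^2$, and a vector $\hat v\in\Gamma$. It defines
$$\hat a_0=a_0,\qquad\hat a_l=\operatorname{proj}\Big(\frac1{k^2}\sum_{j=1}^{k^2}\hat c_{lj}\,\Phi\big(\langle\hat w_{lj},\psi_{l-1}(\hat a_{l-1})\rangle\big)\Big),\qquad\hat f=\langle\hat v,\hat a_L\rangle,$$
where $\operatorname{proj}$ is the projection onto the unit ball.

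There are at most $\exp(CLk^3\log n)$ sketches, and this family does not depend on the network or on the coins. Hence, except with probability $e^{-k}$, for every sketch the averages over $S$ and $S'$ of each of the functions
$$\ell_y(\hat f(x))\qquad\text{and}\qquad\mathbf 1\{1-\|\hat a_l(x)\|^2\le2\eta_l^2\},\quad l<L,\tag{8}$$
differ by at most $\nu=C\sqrt{Lk^3\log n/n}\lesssim\omega$. We assume this event.

For our network and each choice of regular anchors, we select a sketch by Maurey's sampling argument [20]. Write
$$M_l(a)=\frac1m\sum_{j=1}^mc_j\Phi(\langle w_j,\psi_{l-1}(a)\rangle),$$
where $c_j$ and $w_j$ are the rows of $\sqrt m\,O_l$ and $W_lO_{l-1}$. Their average squared norms are at most $k$ and $16R^2k$, respectively.

Suppose $\hat a_{l-1}$ has been chosen, and sample $k^2$ of the $m$ terms independently and uniformly. Their average approximates $M_l(\hat a_{l-1})$ on the $2n$ inputs with expected mean squared error at most $1/k$. By Markov's inequality, some choice has mean squared error at most $3/k$ and uses only vectors of norm at most $8Rk^{3/2}$. Rounding these vectors to $\Gamma$ adds an error of $O(1/n)$, because $R,\eta_{l-1}^{-1},k\le n$. This defines $\hat a_l$. Finally, let $\hat v$ be the rounding of $O_L^\top v$. For irregular anchors, we choose the $\hat c_{lj}$ and $\hat w_{lj}$ arbitrarily.

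Let $E_l=\mathbb E_*\|\hat a_l(x_*)-a_l(x_*)\|^2$. The projection onto the unit ball does not increase the distance to $a_l(x)$, and irregular anchors contribute at most $4/k$. By the triangle inequality,
$$E_0=0,\qquad E_{l+1}\lesssim R^2\eta_l^{-6}E_l+\delta_{l+1}+1/k.\tag{9}$$

Since $v\in U_L$, we have $\Psi_{W,v}=\langle O_L^\top v,a_L\rangle$. For some choice of anchors, the mean squared error of $\hat a_L$ is at most $E_L$. Comparing the network with the corresponding sketch and using (8), we get
$$|F_{S'}(\Psi_{W,v})-F_S(\Psi_{W,v})|\lesssim\nu+G\big(\sqrt{E_L}+1/n\big).\tag{10}$$
It remains to bound the probabilities $\alpha_l$.

**Step 6: Case A.** Suppose $\lambda_l\ge4\eta_l^2$, and fix any anchors. Call an input *accurate* if $\|\hat a_l-a_l\|\le\eta_l^2/2$ at that input. At accurate inputs, $\|\hat a_l\|^2$ and $\|a_l\|^2$ differ by at most $\eta_l^2$, so
$$1-\|a_l\|^2<\eta_l^2\quad\Longrightarrow\quad1-\|\hat a_l\|^2\le2\eta_l^2\quad\Longrightarrow\quad1-\|a_l\|^2<\lambda_l.$$
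By Definition 3, the last event has frequency at most $k^{-1/2}$ on $S$. By (8), the middle event has the same frequency on $S$ and $S'$ up to $\nu$. The expected fraction of inaccurate inputs is at most $4E_l/\eta_l^4$. Therefore
$$\alpha_l\lesssim\omega+E_l/\eta_l^4.\tag{11}$$

In Case A this holds for every $l<L$. Then (7), (9) and (11) give
$$E_{l+1}+\omega\le CR^2\eta_l^{-6}(E_l+\omega).$$
We iterate and substitute into (10). Since $\sqrt\omega\le\sqrt L\,n^{-1/50}$ and $L\le2^L$, this proves (6).

**Step 7: Case B.** Inequality (11) still holds for $l=0$, so $\alpha_0\lesssim\omega$. Let $1\le l<L$, and take regular anchors and $\|a\|\le1$. At least half of the coordinates of $W_lO_{l-1}\psi_{l-1}(a)$ have square at most $32R^2/\eta_{l-1}^2$. Moreover, for $g\sim N(0,1)$,
$$1-\Phi(z)^2\ge\Pr(|g|>|z|)\ge\tfrac14e^{-z^2}.$$
It follows that
$$1-\|M_l(a)\|\ge\tfrac1{16}\exp(-32R^2/\eta_{l-1}^2)\ge2\eta_l^2.$$
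Thus $1-\|a_l\|^2<\eta_l^2$ forces $\|a_l-M_l(a_{l-1})\|>\eta_l^2$. By Markov's inequality,
$$\alpha_l\le1/k+\delta_l/\eta_l^4.$$
Set $\delta_0=0$. Combining the last inequality with (7) and (9) gives
$$E_{l+1}+\delta_{l+1}+\omega\le CR^6\eta_l^{-6}(E_l+\delta_l+\omega).$$
Together with (10), this proves (6).

**Step 8: uniformity over the parameters.** Let $R$ and the free parameters $\eta_l^{-1}$ range over powers of two. At most $2n^2$ choices satisfy $R\prod_l\eta_l^{-1}\le n$, since $2^L\le n$. Hence (6) holds for all choices simultaneously with probability at least $1-Ce^{-cn^{1/5}}$. Rounding $R(W)$ up and $\sqrt{\lambda_l}/2$ down to powers of two proves Theorem 3.

For Theorem 4, put $\tau_l=R^2/\eta_l^2\ge1$. Then $e^{40\tau_{l-1}}\le\tau_l\le e^{41\tau_{l-1}}$. For a sufficiently large universal constant $A$, induction on $l\ge1$ gives
$$\prod_{j=0}^{l}C\tau_j^{3/2}\le e^{A\tau_{l-1}}\qquad\text{and}\qquad A\tau_l\le e^{A\tau_{l-1}}.$$
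The product in (6) is therefore at most $\exp^{(L-1)}(A\tau_0)$. Since $\tau_0\lesssim R(W)^2/\lambda_0$, Theorem 4 follows. ∎

### 5.5 Proof of Theorem 5

A small group of neurons will carry the labels through the network. The other neurons are pushed toward a constant output, and each layer shrinks their remaining variation exponentially. The last layer then amplifies the labels.

We may assume $m\ge N$. Put $\rho=R/2\ge10$ and $q=\lceil m/N\rceil\le2m/N$. In each layer $l<L$, we call the first $q$ neurons *carriers* and the others the *bulk*. Let $\mathbf u$ and $\mathbf c$ be the normalized indicator vectors of these two groups. We will arrange that
$$h_l(x_i)=\sqrt{1-q/m}\;\mathbf c+\sqrt{q/m}\;y_i\mathbf u+r_{li},\qquad1\le l<L,\tag{12}$$
where $r_{li}$ is supported on the bulk, does not depend on $y$, and satisfies
$$\|r_{li}\|^2\le12\pi_l,\qquad\pi_l=\max\Big\{\frac1N,\ \frac1{\exp^{(l)}(\rho^2/(8\lambda))}\Big\}.$$
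Note that $\pi_l\le1/300$, so $\|r_{li}\|\le0.2$, and that $\pi_{L-1}=1/N$. For the input layer, we use $\mathbf c=e_0$, $\mathbf u=0$ and $r_{0i}=\sqrt\lambda\,e_i$. For an initial weight vector $g$, let $g^\perp$ be its projection orthogonal to the vectors $\mathbf c$ and $\mathbf u$ of the preceding layer.

*Bulk neurons.* We use the weight $g^\perp+\rho\mathbf c$. In layer $l$, its preactivation at $x_i$ does not depend on $y$ and is at least $\rho/2+\langle g^\perp,r_{l-1,i}\rangle$. Conditionally on the earlier layers, it is negative with probability at most
$$\exp\Big(-\frac{\rho^2}{8\|r_{l-1,i}\|^2}\Big)\le\pi_l.$$
For $l=1$ the last inequality holds by definition. For $l\ge2$ it follows from $\rho^2\ge96$ and $e^{-1/\pi_{l-1}}\le\pi_l$.

By Chernoff's bound, at most $3m\pi_l$ bulk neurons are negative at $x_i$, except with probability $e^{-m/N}$. Each of them contributes $4/m$ to $\|r_{li}\|^2$, which gives the required bound.

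*Carriers.* In the first layer, we remove the component of $g$ in $\operatorname{span}(e_0,\dots,e_N)$ and add $N^{-1/2}\sum_iy_ie_i$. In layer $l\ge2$, we remove its component in $\operatorname{span}(\mathbf c,\mathbf u,r_{l-1,1},\dots,r_{l-1,N})$ and add $\mathbf u$. In both cases the neuron outputs $y_i$ at $x_i$. This establishes (12).

*Last layer.* Every neuron uses the weight $g^\perp+\rho\mathbf u$. Its preactivation at $x_i$ is
$$\rho\sqrt{q/m}\;y_i+\langle g^\perp,r_{L-1,i}\rangle.$$
Since $q/m\ge1/N$ and $\|r_{L-1,i}\|^2\le12/N$, the second term is at least as large as the first in absolute value with probability at most $2e^{-\rho^2/24}\le1/12$. This event does not depend on $y$. Except with probability $e^{-m/12}$, it occurs for at most $m/4$ neurons. With $v=m^{-1/2}(1,\dots,1)$, we obtain $y_i\Psi_{W,v}(x_i)\ge1/2$.

*Distance from initialization.* In each layer, the added vectors have total Frobenius norm at most $\rho\sqrt m$. The removed components do not depend on $y$. Conditionally on the earlier layers, their total squared norm is chi-square with at most $2m+q(N+2)\le5m$ degrees of freedom. It is at most $10m$ except with probability $e^{-m/2}$. Hence $R(W)\le R/2+\sqrt{10}\le R$.

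The failure probabilities sum to at most $2LNe^{-m/N}$. ∎

## 6 Conclusion

We showed that the distance from a random initialization controls generalization without continuity of the activation. For shallow threshold networks, the path-norm gives the optimal rate $n^{-1/3}$ for arbitrary inputs. For deep threshold networks, bounds independent of width and dimension hold at every depth, with the spread of the features in place of the Lipschitz constant. Without control of the hidden spreads, the required sample size is a tower of height $L-1$.

Several questions remain. First, our deep bounds are sharp in the height of the tower, but we have no matching lower bound on the exponent of $n$, and the bounds are not numerically useful at practical sample sizes. Second, we proved them only for the sign activation, and it would be interesting to see how they improve with the number of quantization levels. Third, the lower bound uses nearly collapsed hidden features, and we do not know whether practical training methods avoid them.
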